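# Does the Stiefel Constraint Prevent Factor Blow-Up? A Sharp Condition-Number Threshold for Stiefel-AdamW

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stiefel-AdamW trains a factorization block $W=BA$ while keeping the rows of $A$ orthonormal. The factors then cannot diverge unless their product does, and the existing analysis assumes that the product stays bounded. We ask when this assumption holds. For smooth strongly convex losses, exact gradients and small learning rates, the answer changes at the condition number $3+2\sqrt2$. Below this value the iterates are bounded, in every dimension and rank. For every larger value we construct a loss on which they diverge from an open set of initial points, however small the learning rate. A variant diverges from the initialization $B_0=0$. The cause is the component of the Adam direction discarded by the tangent projection. Transferring that component to the free factor restores boundedness and an $O(1/t)$ stationarity rate on every smooth coercive loss.

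## 1. Introduction

Low-rank adapters [HSW+22], compressed layers and attention scores all contain a product $W=BA$ of two trainable matrices. Replacing $(B,A)$ by $(BQ,Q^{-1}A)$ leaves the product unchanged, so one factor can grow without any effect on the loss.

Zangrando, Sutti and Tudisco [ZST26] remove this possibility by imposing $AA^\top=I_r$. Their optimizer, Stiefel-AdamW, computes the usual coordinate-wise Adam direction for both factors. For the constrained factor, it then projects the direction onto the tangent space of the Stiefel manifold and retracts.

The constraint gives $\|B\|_{\mathrm F}=\|W\|_{\mathrm F}$. For a descent method on a coercive loss, this would settle boundedness. However, a projected Adam direction need not be a descent direction. The regret theorem of [ZST26] assumes that $B_t$ is bounded, as its hypothesis (H3). The accompanying stability example treats gradient descent on a loss of condition number one. We therefore ask:

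> *With exact gradients and arbitrarily small learning rates, on which strongly convex losses does Stiefel-AdamW keep its free factor bounded?*

One might expect the answer to be all of them. In fact, the constraint creates a new way to diverge, which becomes available at the condition number
$$\kappa_\star=3+2\sqrt2\approx5.83 .$$

**Contributions.**

1. We prove that the iterates are bounded on every loss of condition number $\kappa<\kappa_\star$, uniformly in the weight decay (Theorem 4.2).
2. For every $\kappa>\kappa_\star$, we construct a loss on which rank-two iterates diverge linearly in $\sum_t\eta_t$, from an open set of initial points. With weight decay $\lambda>0$, they reach size of order $1/\lambda$ (Theorem 4.3).
3. For every rank $r\ge3$, we obtain divergence from $B_0=0$, $A_0=[I_r\ 0]$ (Corollary 4.4).
4. We identify the term responsible and show that cancelling it restores convergence (Proposition 4.5).

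The results concern the discrete algorithm, with any $\beta_1\le\beta_2<1$ and any $\varepsilon>0$.

## 2. Related Work

**Adaptive Methods on Manifolds.** Riemannian versions of Adam often keep one scalar second moment per manifold factor [BG19, LFT20, Gue26]. Manifold-LoRA [ZHL+26] keeps entrywise moments, but forms them from the projected gradient. Stiefel-AdamW forms them from the ambient gradient. It is classical that scaling in one metric and projecting in another can destroy descent [GB84]. That observation concerns a single step and does not decide whether a trajectory is bounded.

**Non-Convergence of Adam.** Known failures of Adam include examples with changing or sampled losses [RKK18, HM26, ZLC+26] and oscillations caused by a finite learning rate [BW22, FY26]. Here the loss is fixed, and the divergence persists as the learning rate tends to zero. We use the observation of Xie and Li [XL24] that Adam's update has size at most about one on average when $\beta_1\le\beta_2$. Lemma A.1(c) is a version of their bound.

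**Relation to Prior Work.** The closest work is [ZST26]. Its regret theorem assumes bounded iterates, an AMSGrad-type maximum and an alignment condition, so our results do not contradict it. We study its Algorithm 1, which has no maximum. We know of no earlier condition-number threshold for the boundedness of this method.

Three ideas come from elsewhere. Worst-case stability over a class of strongly convex functions is the viewpoint of [LRP16]. Switching between stable systems is a familiar source of instability [Lib03]; our task is to make the optimizer generate the switching on one fixed loss. Finally, our correction is a first-order form of a standard step in dynamical low-rank integration, where the factor removed by orthonormalization is absorbed into its neighbor [LO14].

## 3. The Method: Stiefel-AdamW

### 3.1. Problem Setup

Let $B\in\mathbb R^{m\times r}$ and $X=A^\top\in\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$. For a loss $\mathcal L$ of $W=BX^\top$, the ambient gradients are
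$$G^B=\nabla\mathcal L(W)X,\qquad G^X=\nabla\mathcal L(W)^\top B.$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise.

### 3.2. Description of the Algorithm

Starting from $M_{-1}=V_{-1}=0$, the algorithm computes, entrywise for both factors,
$$M_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)G_t^{2},\qquad D_t=\frac{M_t}{\sqrt{V_t+\varepsilon}}.$$
With $S_t=\operatorname{sym}(X_t^\top D_t^X)$, it then sets
$$B_{t+1}=B_t-\eta_t(D_t^B+\lambda B_t),\qquad X_{t+1}=\operatorname{Retr}_{X_t}\!\big(-\eta_t(D_t^X-X_tS_t)\big).\tag{3.1}$$
As in [ZST26, Algorithm 1], there is no bias correction. Any smooth retraction is allowed, so that $\operatorname{Retr}_X(\xi)=X+\xi+O(\|\xi\|^2)$ uniformly in $X$.

### 3.3. Effect of the Projection

For $\lambda=0$ and on bounded sets, one step changes the product by
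$$W_{t+1}-W_t=-\eta_t\big(D_t^BX_t^\top+B_t(D_t^X)^\top\big)+\eta_tB_tS_tX_t^\top+O(\eta_t^2\|D_t\|^2).\tag{3.2}$$
The first term is the change that unconstrained Adam would make. The second comes from the projection and can raise the loss. It is cancelled by the *compensated update*
$$B_{t+1}=B_t-\eta_t(D_t^B+B_tS_t),\tag{3.3}$$
with $X_{t+1}$ as before. The projection already computes $S_t$, so the extra cost is $O(mr^2)$ operations and no optimizer state.

## 4. Theoretical Guarantees

**Assumptions 4.1** (Setting of the stability analysis).

- (A1) The loss is $C^2$, with $\mu I\preceq\nabla^2\mathcal L\preceq\kappa\mu I$ everywhere for some $\mu>0$.
- (A2) Gradients are exact, $0\le\beta_1\le\beta_2<1$, $\varepsilon>0$ and $0\le\lambda\le1$.
- (A3) The learning rates are positive and nonincreasing, with $\eta_0\le\bar\eta\le1$ and $\sum_t\eta_t=\infty$.

Both constant learning rates and $\eta_t=\eta/\sqrt{t+1}$ are covered.

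### 4.1. Boundedness Below the Threshold

**Theorem 4.2** (Boundedness). *Under Assumptions 4.1, let $\kappa<3+2\sqrt2$. There are $\bar\eta,C>0$, independent of $\lambda$, the schedule and the initial point, such that the iterates (3.1) satisfy*
$$\sup_t\|B_t\|\le C(1+\|B_0\|).$$

The proof is in Appendix B, and the constant arises as follows. Put $\rho=(\kappa-1)/(\kappa+1)$. For large $B$, a positive multiple of $G^B$ lies within about $\rho\|B\|$ of $B$. Hence the entries where $G^B$ and $B$ have opposite signs carry at most about a fraction $\rho^2$ of $\|B\|^2$. A sign step decreases $\sum_{ij}|B_{ij}|^3$ when this fraction is below one half. The inequality $\rho^2<1/2$ is equivalent to $\kappa<\kappa_\star$.

### 4.2. Blow-Up Above the Threshold

That argument allows $X_t$ to follow any slowly varying path. Our main result shows that it is sharp even for the path that the algorithm itself selects.

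**Theorem 4.3** (Blow-up). *Let $\kappa>3+2\sqrt2$, $0\le\beta_1\le\beta_2<1$ and $r=2$. There are $m,n$ and a $C^\infty$ loss satisfying (A1), minimized at $W=0$, with the following property. For every $\varepsilon>0$ and every retraction, there are $\bar\eta,c>0$ and a nonempty open set $\mathcal U\subset\mathbb R^{m\times2}\times\mathrm{St}(n,2)$ such that every run of (3.1) from $\mathcal U$ under (A2)–(A3) satisfies*
$$\|B_t\|\ge c\sum_{s<t}\eta_s\ \text{ for all }t\quad\text{if }\lambda=0,\qquad\qquad \sup_t\|B_t\|\ge\frac c\lambda\quad\text{if }\lambda>0.$$
*The Hessian of the loss can be chosen uniformly as close as desired to a constant matrix.*

Without weight decay, the loss therefore grows quadratically in $\sum_s\eta_s$. With weight decay, the order $1/\lambda$ is the largest possible, by (A.2) below.

**Corollary 4.4** (Zero initialization). *Let $\kappa,\beta_1,\beta_2$ be as in Theorem 4.3. Fix $\varepsilon>0$, $\lambda=0$, $r\ge3$, and the polar, QR or Cayley retraction. There are a $C^\infty$ loss satisfying (A1) and $\bar\eta>0$ such that $\|B_t\|\to\infty$ from $B_0=0$, $A_0=[I_r\ 0]$, for every schedule in (A3).*

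The proofs are in Appendices C and D. To see the mechanism, take $\mathcal L(W)=\frac12\sum_lW_l^\top H_lW_l$, where $W_l$ is the $l$-th column. At $W=bx^\top$,
$$G^b=\sum_lx_l^2H_lb,\qquad G^x_l=(b^\top H_lb)\,x_l .$$
The signs of $G^x$ do not reveal which column is cheapest. Above the threshold, we can choose $H_k$ so that more than half of the entries of $H_k\mathbf 1$ are negative. While $x=e_k$ and $b$ is nearly parallel to $\mathbf 1$, most entries of $b$ then increase. If $x$ visits $e_1,e_2,\dots$ cyclically, every entry increases on average.

The second column of $X$ produces these visits. We couple it to a very small part of the loss. Adam's normalization gives it full-size steps nonetheless, and orthogonality makes it drag the first column along.

### 4.3. Convergence of the Compensated Update

**Proposition 4.5.** *Let $\mathcal L$ be $C^2$ with bounded sublevel sets, not necessarily convex. Assume (A2)–(A3) with $\lambda=0$. For each initial point there are $\bar\eta,C>0$ such that the compensated iterates (3.3) are bounded and*
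$$\sum_t\eta_t\big(\|G_t^B\|^2+\|G_t^X\|^2\big)\le C.$$
*In particular, $\min_{s<t}\|G_s\|^2=O(1/t)$ for a constant learning rate.*

The proof, in Appendix E, is a standard descent argument. It shows that the divergence above is due to the second term of (3.2).

## 5. Conclusions, Limitations, and Future Work

Compact fibers do not by themselves keep Stiefel-AdamW bounded. Boundedness is guaranteed below the condition number $3+2\sqrt2$ and can fail at every larger one. One additional matrix product removes the failure.

The counterexample is a worst case. Its dimensions are large, and we make no claim about how often the mechanism occurs in training. We have not tested the compensated update numerically. The endpoint $\kappa=\kappa_\star$ remains open, as do the thresholds for rank one, for exactly quadratic losses and for the AMSGrad variant.

## A. Estimates for the Adam Direction

Put $\Gamma=\sqrt{(1-\beta_1)/(1-\beta_2)}\ge1$ and $\beta=\sqrt{\beta_2}$.

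**Lemma A.1.** *Fix one entry, set $G_{-1}=0$, and let $\omega_t=\sum_{s=0}^t\beta^{t-s+1}|G_s-G_{s-1}|$. Then:*

- *(a) $|D_t|\le\Gamma$.*
- *(b) $|M_t-G_t|\le\omega_t$ and $\big||G_t|D_t-G_t\big|\le2\Gamma(\omega_t+\sqrt\varepsilon)$.*
- *(c) $|D_t|\le1+\ell_t-\ell_{t-1}$ for a sequence with $0\le\ell_t\le C\log(1+\max_{s\le t}G_s^2/\varepsilon)$, where $C$ depends only on $\beta_1,\beta_2$.*

*Proof.* Let $E_i$ denote exponential averaging with parameter $\beta_i$, started from zero. These operators commute. Setting $y=\varepsilon+E_1E_2G^2$, we get
$$y_t-\beta_2y_{t-1}=(1-\beta_2)\big(\varepsilon+(E_1G^2)_t\big),\qquad y_t-\beta_1y_{t-1}=(1-\beta_1)(\varepsilon+V_t).$$
Jensen's inequality gives $M_t^2\le(E_1G^2)_t$, so
$$D_t^2\le\phi\Big(\log\frac{y_t}{y_{t-1}}\Big),\qquad\phi(s)=\Gamma^2\Big(1-\frac{\beta_2-\beta_1}{e^s-\beta_1}\Big).$$
On $e^s>\beta_1$, the function $\phi$ is concave, nondecreasing and at most $\Gamma^2$, with $\phi(0)=1$. This proves (a). The tangent-line bound and $|D|\le(1+D^2)/2$ give (c), with $\ell_t=\frac12\phi'(0)\log(y_t/\varepsilon)$.

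For (b), we have $M_t-G_t=\beta_1(M_{t-1}-G_t)$. The triangle inequality in $\mathbb R^2$ gives $|\sqrt{V_t}-|G_t||\le\beta|\sqrt{V_{t-1}}-|G_t||$. By induction, both differences are at most $\omega_t$ in absolute value. Now use
$$|G|D-G=D\big(|G|-\sqrt{V+\varepsilon}\big)+M-G.\qquad\square$$

Assume (A1), and suppose that $\|B_s\|\le R$ for $s\le t$, where $R\ge1$ and $\lambda R\le\Gamma\sqrt{mr}$. Both factors then move by $O(\eta_s)$ per step. Thus $G^B$ changes by $O(\eta_sR)$ and $G^X$ by $O(\eta_sR^2)$. Part (b) yields, entrywise,
$$\big||G_t|D_t-G_t\big|\le CR^{j}(\bar\eta+\beta^t+R^{-1}),\qquad j=1\text{ for }B,\quad j=2\text{ for }X.\tag{A.1}$$
For $\lambda>0$, part (a) and induction also give
$$\|B_t\|_{\max}\le\max\{\|B_0\|_{\max},\Gamma/\lambda\}.\tag{A.2}$$

## B. Proof of Theorem 4.2

Let $N=mr$, $\bar\mu=\mu(1+\kappa)/2$ and $\rho=(\kappa-1)/(\kappa+1)<1/\sqrt2$. Since $\|\nabla^2\mathcal L/\bar\mu-I\|_2\le\rho$ and $WX=B$,
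$$\|G^B/\bar\mu-B\|\le\rho\|B\|+C.$$
Choose $\gamma>0$ with $\rho_1:=\rho+2\gamma\sqrt N<1/\sqrt2$. Call an entry *good* if $\operatorname{sign}(B_{ij})G^B_{ij}\ge\gamma\bar\mu\|B\|$. Every other entry satisfies $|B_{ij}|\le|G^B_{ij}/\bar\mu-B_{ij}|+\gamma\|B\|$. Hence, for large $\|B\|$,
$$\sum_{\text{good}}B_{ij}^2\ge(1-\rho_1^2)\|B\|^2.\tag{B.1}$$
Choose $a<1$ with $2a(1-\rho_1^2)>1$.

Suppose that $R=\|B_{t_2}\|=\max_{t\le t_2}\|B_t\|$ exceeds $C_0(1+\|B_0\|)$, where $C_0$ is large. By (A.2), $\lambda R\le\Gamma\sqrt N$. Let $t_1<t_2$ be the last time with $\|B_{t_1}\|\le\frac12N^{-1/6}R$. Steps are bounded, so $t_1\ge cR$ and $\|B_t\|\ge cR$ on $[t_1,t_2]$.

The function $\Psi(B)=\frac13\sum|B_{ij}|^3$ satisfies $N^{-1/2}\|B\|^3\le3\Psi(B)\le\|B\|^3$. Therefore
$$\Psi(B_{t_2})-\Psi(B_{t_1})\ge cR^3.\tag{B.2}$$

For small $\bar\eta$ and large $C_0$, (A.1) gives $\operatorname{sign}(B_{ij})D^B_{ij}\ge a$ on good entries throughout $[t_1,t_2]$. By Lemma A.1(c), every entry then satisfies
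$$-\operatorname{sign}(B_{ij})D^B_{ij}\le|D_{ij}^B|-2a\mathbf 1_{\text{good}}\le1-2a\mathbf 1_{\text{good}}+\ell_{ij,t}-\ell_{ij,t-1}.$$
Multiply by $B_{ij}^2$, sum, and apply (B.1). Weight decay contributes a nonpositive first-order term, and the Taylor remainder is $O(\eta_t^2R)$. We obtain
$$\Psi(B_{t+1})-\Psi(B_t)\le-c\eta_tR^2+\sum_{ij}\eta_tB_{ij,t}^2(\ell_{ij,t}-\ell_{ij,t-1}).$$

Here $0\le\ell_{ij,t}\le C\log R$. Each weight $\eta_tB_{ij,t}^2$ changes by at most $(\eta_t-\eta_{t+1})R^2+C\eta_t^2R$ per step. Summation by parts gives
$$\Psi(B_{t_2})-\Psi(B_{t_1})\le(-cR^2+CR\log R)\sum_{t=t_1}^{t_2-1}\eta_t+CR^2\log R.$$
This contradicts (B.2) when $C_0$ is large. $\square$

## C. Proof of Theorem 4.3

### C.1. Construction of the Loss

Now $\rho=(\kappa-1)/(\kappa+1)>1/\sqrt2$. Choose a rational $f$ and $\rho_0>0$ with $\frac12<f<\rho_0^2<\rho^2$. Set
$$\nu=2f-1,\qquad\theta_1=\arctan(2\Gamma),\qquad q=\cos^2\theta_1,\qquad\theta_2=\arccos\sqrt{q/6}.$$
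The remaining parameters are chosen in the following order, each depending on the earlier ones:
$$n\text{ large},\quad h\text{ small},\quad\delta\text{ small},\quad\Omega\text{ large},\quad p\text{ large},\quad\zeta\text{ small},\quad\tau_0\text{ large and }\bar\eta\text{ small}.$$
We require $fn$ and $p/n$ to be integers. The loss is fixed once $p$ is chosen.

Constants $c,C,O(\cdot)$ depend only on the choices up to $n$, and $C_\Omega$ may also depend on $\Omega$. Starred constants may depend on the choices up to $p$, on $\varepsilon$ and on the retraction, but not on $\zeta$. Terms $o(1)$ tend to zero as $\tau_0\to\infty$ and $\bar\eta\to0$, uniformly in time.

Let $m=p+2$ and split $W=\binom UY$, with $U\in\mathbb R^{p\times n}$ and $Y\in\mathbb R^{2\times n}$. The columns $U_l$ are indexed modulo $n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The loss is $\mathcal L=\mathcal L_0+\mathcal L_1+\mathcal L_2$.

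*The quadratic term.* Let $I_k=\{1\le i\le p:(i-k)\bmod n<fn\}$. The vectors $\mathbf 1$ and $f^{-1/2}\mathbf 1_{I_k}$ have equal length. Let $w_k$ be the unit vector along their sum, and put
$$H_k=I+\rho_0(I-2w_kw_k^\top),\qquad\mathcal L_0=\tfrac12\sum_lU_l^\top H_lU_l+\tfrac12\|Y\|^2.$$
Then $\|H_k-I\|_2=\rho_0$, and
$$H_k\mathbf 1=\mathbf 1-\rho_0f^{-1/2}\mathbf 1_{I_k}\tag{C.1}$$
is negative on $I_k$ and positive elsewhere. The absolute row sums of $H_k$ and the quantity $\sqrt n\,\|H_{k+1}-H_k\|_2$ are bounded by absolute constants.

*The flattening term.* This term makes neighboring columns locally share one matrix $H_k$. With $a_k=\chi\big(4\|U_k\|^2/(q\|U\|^2)\big)$, put
$$\mathcal L_1=\tfrac12\chi(\|U\|^2)\sum_ka_k(1-a_{k-1})\sum_{l=k\pm1}U_l^\top(H_k-H_l)U_l.$$
Each $U\neq 0$ lies in the supports of at most $4/q$ of the $a_k$. For $j\le2$, the $j$-th derivatives of the cutoffs are at most $C(q)\|U\|^{-j}$. Thus $\|\nabla^2\mathcal L_1\|_2\le C(q)n^{-1/2}$, with $C(q)$ independent of $n$ and $p$.

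*The steering term.* Let $F_k=[e_k,e_{k+1}]\in\mathrm{St}(n,2)$. We define a smooth $n$-periodic path $T:\mathbb R\to\mathbb R^{n\times2}$. *Round* $k$ is the interval $[k,k+1]$. It consists of four stages of length $1/\Omega$, followed by a rest. In each stage, a parameter $s$ increases smoothly from $0$ to $1$, with all derivatives vanishing at the ends.

| Stage | $T$ |
|---|---|
| 1 | $2(1-s)F_k$ |
| 2 | $s\,[e_{k+1},\,-e_k]$ |
| 3 | $[e_{k+1},\,-\cos(\pi s/2)e_k+\sin(\pi s/2)e_{k+2}]$ |
| 4 | $(1+s)F_{k+1}$ |
| rest | $2F_{k+1}$ |

With $J=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $\hat\tau=\|U^\top\mathbf 1\|/(\nu p)$, put
$$\mathcal L_2=-\chi\Big(\frac{p\hat\tau^2}{1+\|Y\|^2}\Big)\,\hat\tau\,\big\langle Y,\ J\,T(\Omega\log\hat\tau)^\top\big\rangle.$$
The linear map $U\mapsto y=U^\top\mathbf 1/\sqrt p$ has norm one, and $\hat\tau=\|y\|/(\nu\sqrt p)$. On the support of the cutoff, $1+\|Y\|^2\le\|y\|^2/\nu^2$. Hence, for $j\le2$, the $j$-th derivatives of $\mathcal L_2$ in $(y,Y)$ are at most $C_\Omega p^{-1/2}\|y\|^{2-j}$.

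Both $\mathcal L_1$ and $\mathcal L_2$ extend smoothly by zero and vanish near $W=0$. For large $n$ and $p$, their Hessians are as small as desired, so $\|\nabla^2\mathcal L-I\|_2\le\rho$. Thus (A1) holds and the minimizer is $0$.

### C.2. The Invariant Region

Write
$$B=\begin{pmatrix}[\,b\ \ z\,]\\K\end{pmatrix},\qquad\bar B=\begin{pmatrix}[\,\nu\mathbf 1\ \ 0\,]\\J\end{pmatrix},\qquad\tau=\tau_t=\tau_0+\sum_{s<t}\eta_s,$$
where $b,z\in\mathbb R^p$ and $K\in\mathbb R^{2\times2}$. Choose $\tau_0$ with $\Omega\log\tau_0\in\frac12+n\mathbb Z$, and let
$$\mathcal U=\{(B,X):\|B-\tau_0\bar B\|<\zeta^2\tau_0,\ \|X-F_1\|<\zeta\}.$$
We claim that, as long as $\lambda\tau\le\zeta^2$,
$$\|b-\nu\tau\mathbf 1\|_{\max}\le\delta\tau,\qquad\|K-\tau J\|\le\delta\tau,\qquad\|z\|\le\zeta\tau,\qquad|\hat\tau-\tau|\le\zeta\tau.\tag{C.2}$$
This implies $\|B_t\|\ge\tau_t$, and hence both conclusions of the theorem. If $\lambda\tau_0>\zeta^2/2$, the second conclusion already holds at $t=0$.

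We assume (C.2) up to a given step and prove it there with all right-hand sides halved. Steps are $o(1)$, so the claim follows by induction.

From now on, time means $\tau$, and $T$, rounds and stages are evaluated at $\Omega\log\tau$. A dot denotes the increment over one step divided by $\eta_t$. The chain rule for smooth functions of $X$ holds up to $o(1)$. Any part of a stage in which $s$ traverses a fixed interval lasts at least $c_*\tau$.

The first $\lceil\bar\eta^{-1/2}\rceil$ steps move the factors and $\tau$ by $o(1)$, so we may start after them. Then (A.1) shows that each entry $g$ of $G^B/\tau$ or $G^X/(2\tau^2)$, with its Adam direction $D$, satisfies
$$\big||g|D-g\big|=o(1).\tag{C.3}$$
In particular, $D=\operatorname{sign}(g)+o(1)$ whenever $|g|\ge\zeta$.

### C.3. The Gradients

Under (C.2), the leading cutoffs of $\mathcal L_1$ and $\mathcal L_2$ are locally equal to one. Each $\nabla_{U_l}a_k$ is a multiple of $U_l$, and $\nabla_U\hat\tau=\mathbf 1\mathbf 1^\top U/(\nu^2p^2\hat\tau)$. Consequently,
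$$\nabla_{U_l}\mathcal L=\tilde H_lU_l,\qquad\nabla_Y\mathcal L=Y-\hat\tau J\,T(\Omega\log\hat\tau)^\top,$$
where $\tilde H_l=H_l+E_l+E$ is symmetric. The term $E_l$ comes from $\mathcal L_1$ and has operator norm at most $C(q)n^{-1/2}$. The term $E$ comes from $\mathcal L_2$ and equals $\mathbf 1\mathbf 1^\top$ times a scalar of size at most $C_\Omega p^{-2}$. In particular, $cI\preceq\tilde H_l\preceq CI$.

Let $x$ be the first column of $X$, and let $X_{l\cdot}$ be its $l$-th row. Since $J^\top J=2I$, the rows of $g=G^X/(2\tau^2)$ are
$$g_{l\cdot}=(\alpha_lx_l,\,0)+X_{l\cdot}-T_{l\cdot}+O\big(\delta\|X_{l\cdot}\|+\delta\|T_{l\cdot}\|\big)+O_*(\zeta),\tag{C.4}$$
where $\alpha_l=b^\top\tilde H_lb/(2\tau^2)\in[cp,Cp]$.

Say that the iterate is in *zone* $j$ if $x_j^2\ge3q/4$ and $x_l^2\le q/5$ for all $l\notin\{j,j+1\}$. We have $\|U_l\|^2/\|U\|^2=x_l^2+O_*(\zeta)$. In zone $j$, the weight $a_k(1-a_{k-1})$ is therefore locally constant, equal to $1$ for $k=j$ and to $0$ otherwise. Hence
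$$\tilde H_l=H_j+E\qquad\text{in zone }j,\text{ for }l\in\{j-1,j,j+1\}.\tag{C.5}$$

### C.4. Motion of the Stiefel Factor

**Lemma C.1.** *While (C.2) holds, the iterate passes once from zone $k$ to zone $k+1$ in round $k$, spending time $O(1)$ between them. In zone $j$, all rows of $X$ outside $\{j-1,j,j+1\}$ are $O_*(\zeta)$. During the rest, $X=F_{k+1}+O(\delta)$.*

*Proof.* We first establish two contraction estimates.

*Idle rows.* Suppose $T_{l\cdot}=0$. By (C.3) and (C.4), each entry of $X_{l\cdot}$ either has size $O(\delta\|X_{l\cdot}\|)+O_*(\zeta)$, or has Adam direction equal to its sign up to $o(1)$. Also $\dot X_{l\cdot}=-D^X_{l\cdot}+X_{l\cdot}S+o(1)$, with $S=O(1)$. Therefore
$$\|X_{l\cdot}\|\text{ decreases at rate at least }\tfrac12\quad\text{if }C_*\zeta\le\|X_{l\cdot}\|\le c.\tag{C.6}$$

*Tracking.* Outside stage 2, let $X^\circ$ be $F_k$ in stage 1, $T$ in stage 3, and $F_{k+1}$ afterwards. Its velocity is $o(1)$. Put $\Delta=X-X^\circ$.

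An entry with $|X^\circ_{li}|=1$ has $\Delta_{li}=O(\|\Delta\|^2)$. For every other entry, (C.4) shows that $g_{li}$ is $\Delta_{li}$ times a factor at least one, up to $O(\delta)$. Thus
$$\langle D^X,\Delta\rangle\ge\|\Delta\|_1-C(\delta+\|\Delta\|^2).$$
Since $\operatorname{sym}(X^\top\Delta)=\frac12\Delta^\top\Delta$, we also have $\langle XS,\Delta\rangle=O(\|\Delta\|^2)$. Therefore
$$\|\Delta\|\text{ decreases at rate at least }\tfrac12\quad\text{if }C\delta\le\|\Delta\|\le c.\tag{C.7}$$

We now argue by induction on rounds. Suppose round $k$ begins with $X=F_k+O(\delta)$ and with all rows outside $\{k,k+1\}$ of size $O_*(\zeta)$. This holds for the first full round by the choice of $\mathcal U$, (C.6) and (C.7). The same estimates preserve it through stage 1.

*Stage 2.* The other rows remain idle. Up to $O_*(\zeta)$, rows $k,k+1$ therefore form the rotation $\left(\begin{smallmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{smallmatrix}\right)$, where $\theta$ is the polar angle of $(x_k,x_{k+1})$. Initially $|\theta|<h$. Projecting $D=D^X$ onto the tangent of this circle gives
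$$\dot\theta=\tfrac12(D_{k,1}+D_{k+1,2})\sin\theta+\tfrac12(D_{k,2}-D_{k+1,1})\cos\theta+O_*(\zeta).$$
Up to $O(\delta)$, the corresponding entries of $g$ are
$$g_{k,1}=(1+\alpha_k)\cos\theta,\quad g_{k+1,2}=\cos\theta,\quad g_{k,2}=s-\sin\theta,\quad g_{k+1,1}=(1+\alpha_{k+1})\sin\theta-s.$$
We read off four facts, suppressing $O_*(\zeta)$ errors in the velocities.

1. On $[-2h,-h]$, we have $\dot\theta=\sin\theta+\cos\theta>0$. On $[\frac\pi2+h,\frac\pi2+2h]$, we have $\dot\theta\le-\sin\theta+\Gamma|\cos\theta|<0$. So $\theta$ stays in $(-2h,\frac\pi2+2h)$.
2. On $[\theta_1-h,\frac\pi2-h]$, we have $\dot\theta\ge\sin\theta-\Gamma\cos\theta\ge\frac13$. So $[\theta_1,\theta_2]$ is crossed at most once, in time $O(1)$.
3. If $h\le\theta\le\frac\pi2-h$ and $\sin\theta\le s-h$, all four entries of $g$ are positive. Then $\dot\theta=\sin\theta\ge h/2$.
4. If $s\ge\frac14$ and $|\theta|\le2h$, the first three entries are positive. Then $\varphi=\int_0^\theta\sec u\,du$ satisfies $\dot\varphi=\tan\theta+\frac12(1-D_{k+1,1})$.

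In case 4, either $\theta\ge c/p$, or $g_{k+1,1}\le-\frac18$ and $D_{k+1,1}=-1+o(1)$. In both situations, including all errors,
$$\dot\varphi\ge c_*+\tfrac12(1-|D_{k+1,1}|).$$
By Lemma A.1(c) and summation by parts, the sum of $\eta_t(|D_{k+1,1}|-1)$ over any consecutive steps of this stage is at most $C_*\log\tau$. So case 4 cannot persist for longer than $C_*\log\tau$. The passage of $s$ from $\frac14$ to $\frac12$ lasts at least $c_*\tau$, so $\theta$ reaches $2h$ during it.

By fact 3, $\theta$ then stays above $h$. Once $s\ge1-h$, facts 2 and 3 cover all of $[h,\frac\pi2-h]$, because $\sin\theta_1\le1-2h$. Stage 2 therefore ends with $|\theta-\frac\pi2|\le2h$. The iterate is in zone $k$ while $\theta\le\theta_1$, and in zone $k+1$ once $\theta\ge\theta_2$. We count the intervening time as lying between the zones.

*Remaining stages.* Stage 3 begins with $\|\Delta\|\le3h$. By (C.7), the iterate stays in zone $k+1$, and $\|\Delta\|=O(\delta)$ after time $O(1)$. Rows outside $\{k,k+1,k+2\}$ remain idle. Row $k$ is idle from stage 4 on, so it is $O_*(\zeta)$ by the end of the round. This completes the induction. $\square$

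### C.5. Motion of the Free Factor

In zone $j$, combine (C.5), Lemma C.1 and $\sum_lX_{l\cdot}^\top X_{l\cdot}=I_2$ to get
$$[\,G^b\ \ G^z\,]=\sum_l\tilde H_l[\,b\ \ z\,]X_{l\cdot}^\top X_{l\cdot}=(H_j+E)[\,b\ \ z\,]+O_*(\zeta^2\tau).\tag{C.8}$$
The error is quadratic in $\zeta$, which is what allows us to improve (C.2). Weight decay contributes only $O_*(\zeta^2)$ to velocities. Every entry of $B$ has speed at most $\Gamma+1$.

*The blocks $b$ and $K$.* By (C.8), $\|G^b/\tau-\nu H_j\mathbf 1\|_{\max}=O(\delta)$. Equations (C.1) and (C.3) then give, in zone $j$,
$$\dot b=2\cdot\mathbf 1_{I_j}-\mathbf 1+O_*(\zeta^2).\tag{C.9}$$
During a rest, $T^\top X=2I+O(\delta)$. Hence $G^K=-\tau(J+O(\delta))$ and $\dot K=J+O_*(\zeta^2)$.

For an $n$-periodic function $\psi$ with $|\psi|\le1$ and mean $\bar\psi$, integration by parts gives
$$\int_{\tau_0}^\tau\psi(\Omega\log u)\,du=\bar\psi\,(\tau-\tau_0)+O(\tau/\Omega).$$
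The number of rounds so far is at most $2+\Omega\log(\tau/\tau_0)=o(\tau)$. If $\psi$ is a step function with boundedly many jumps per round, the corresponding sum over iterations differs from the integral by $o(\tau)$.

The four stages have mean occupancy $4/\Omega$, so the total time outside rests is $O(\tau/\Omega)$. Each index belongs to a fraction $f$ of the sets $I_j$, so the signs in (C.9) have mean $\nu$. It follows that
$$\|b-\nu\tau\mathbf 1\|_{\max}+\|K-\tau J\|\le C\tau/\Omega+C_*\zeta^2\tau\le\delta\tau/2.$$

*The column $z$.* We have $\|Ez\|_1\le C_\Omega p^{-1/2}\|z\|$ and $\|H_jz\|_1\ge(1-\rho_0)\|z\|$. By (C.3) and (C.8), in zone $j$,
$$\langle H_jz,D^z\rangle\ge\|H_jz\|_1-(1+\Gamma)\|G^z-H_jz\|_1-o(\tau)\ge c\|z\|-C_*\zeta^2\tau.$$
Thus $(z^\top H_jz)^{1/2}$ decreases at rate at least $c$ whenever $\|z\|\ge C_*\zeta^2\tau$.

A complete stay in a zone lasts at least $c_*\tau$. This exceeds the time $C\zeta\tau$ needed to descend from the bound in (C.2). So $z$ leaves every zone with norm at most $C_*\zeta^2\tau$, with the same constant each time. It changes by $O_*(1)$ between zones. Hence $\|z\|=O_*(\zeta^2\tau)\le\zeta\tau/2$ at all times.

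*The clock $\hat\tau$.* By (C.9), $\mathbf 1^\top b/p$ has velocity $\nu+O_*(\zeta^2)$ in every zone. The total time between zones is $o(\tau)$. Therefore
$$\hat\tau=\frac{\|(\mathbf 1^\top b,\ \mathbf 1^\top z)\|}{\nu p}=\tau\big(1+O_*(\zeta^2)\big),$$
and $|\hat\tau-\tau|\le\zeta\tau/2$. All four bounds in (C.2) have been halved. $\square$

## D. Proof of Corollary 4.4

Take the loss of Appendix C for some $\kappa'\in(\kappa_\star,\kappa)$, and fix $\zeta$ and a large $\tau_0$. Redefine $T(\sigma)=2F_1$ for $\sigma\le\Omega\log\tau_0$, which affects none of the estimates. We add a block that moves $B$ from zero into $\mathcal U$ and then decouples.

Append $p'$ rows and $r-2$ columns to $W$. Let $w\in\mathbb R^{p'}$ be the first column of the new diagonal block, and let $\bar w$ be its mean. Add to the loss half the sum of squares of all other new entries, together with
$$\tfrac12\|w-2\tau_0\mathbf 1\|^2-\Lambda\big(1-\chi(\|W\|^2/p')\big)\left\langle\begin{pmatrix}[\,P_1(\bar w)\mathbf 1\ \ 0\,]\\P_2(\bar w)J\end{pmatrix}F_1^\top,\ W\right\rangle.$$
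Here $W$ still denotes the old block. The functions $P_1,P_2$ are smooth bumps supported on $[(1-\nu)\tau_0,\tau_0]$ and $[0,\tau_0]$, respectively. Each equals one except within distance one of the endpoints. We take $\Lambda=C_*\tau_0$ with $C_*$ large. The Hessian of the coupling term tends to zero uniformly as $p'\to\infty$, so (A1) holds with $\kappa$ for large $p'$.

Start with zero free factor and Stiefel factor $\operatorname{diag}(F_1,I_{r-2})$. After reordering the columns of the weight matrix, this is $A_0=[I_r\ 0]$. Gradients, moments and iterates remain block diagonal, since the three retractions act blockwise. The new Stiefel block never moves, because its gradient is diagonal.

The entries of $w$ remain equal. For large $p'$, their gradient is at most $-\tau_0/4$ while $\bar w\le3\tau_0/2$. By Lemma A.1(b), after a vanishing initial transient they increase in this range at a speed tending to one as $\bar\eta\to0$. In particular, $\bar w$ never returns below $\tau_0$ after passing it.

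Until that passage, $X=F_1$ and $z=0$ exactly. Indeed, $K$ and $G^K$ remain equal to $J$ times diagonal matrices. So $G^z=0$, and $D^X$ is $F_1$ times a diagonal matrix, whose tangent projection vanishes.

The column $b$ stays zero until $P_1$ turns on. Where the respective bumps equal one, the term containing $\Lambda$ determines the signs of $G^b$ and $G^K$. There $\dot b\to\mathbf 1$ and $\dot K\to J$ as $\bar\eta\to0$. When $\bar w$ passes $\tau_0$, we therefore have $B=\tau_0\bar B+O_*(1)$, so $(B,X)\in\mathcal U$.

From then on the coupling vanishes. Appendix C uses the moments only through Lemma A.1, which also covers this earlier gradient history. Its conclusion therefore applies. $\square$

## E. Proof of Proposition 4.5

The set $\mathcal K=\{(B,X):\mathcal L(BX^\top)\le\mathcal L(W_0)+1\}$ is compact. Suppose that the iterates before time $t$ lie in $\mathcal K$. Write $G,M,D$ for the pairs of blocks. Under (3.3), the second term of (3.2) disappears, so for $s<t$,
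$$\mathcal L(W_{s+1})\le\mathcal L(W_s)-\eta_s\langle G_s,D_s\rangle+C\eta_s^2\|D_s\|^2.$$
Let $d_s=\|G_s-M_s\|$. Since $\langle M_s,D_s\rangle\ge\sqrt\varepsilon\|D_s\|^2$,
$$\langle G_s,D_s\rangle\ge\tfrac12\sqrt\varepsilon\|D_s\|^2-\frac{d_s^2}{2\sqrt\varepsilon}.$$
On $\mathcal K$ we have $\|G_{s}-G_{s-1}\|\le C\eta_{s-1}\|D_{s-1}\|$ for $s\ge1$. Lemma A.1(b) and Young's convolution inequality give
$$\sum_{s<t}\eta_sd_s^2\le C\bar\eta+C\bar\eta^2\sum_{s<t}\eta_s\|D_s\|^2.$$
For small $\bar\eta$, summing the descent inequality yields
$$\mathcal L(W_t)+\tfrac14\sqrt\varepsilon\sum_{s<t}\eta_s\|D_s\|^2\le\mathcal L(W_0)+C\bar\eta.$$
So the iterate at time $t$ also lies in $\mathcal K$, and by induction all iterates do. Both $\sum_s\eta_s\|D_s\|^2$ and $\sum_s\eta_sd_s^2$ are then bounded. Finally, $V_s$ is bounded, so $\|G_s\|\le C\|D_s\|+d_s$, which proves the claim. $\square$
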